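# A SHARP $\varepsilon^{1/5}$ LOWER BOUND ON THE LOSS FROM TRANSACTION COSTS IN NON-ATTAINABLE BLACK–SCHOLES PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Xu and Zhou (2008) showed that expected utility maximization can be well-posed and yet have no optimal solution, even with a lognormal pricing kernel. The investor is then left with asymptotically optimal solutions. This paper bounds how well these can perform when trading incurs a small proportional fee $\varepsilon$. The market is Black–Scholes, with one stock, a positive risk premium and a finite horizon. The utility is twice differentiable, strictly increasing and strictly concave, vanishes at zero, satisfies the Inada conditions, and gives a well-posed problem. Whenever the frictionless optimum is not attained, the utility lost to fees, divided by $\varepsilon^{1/5}$, tends to infinity. It is also at least a constant times $\varepsilon^{1/5}(\log\log(1/\varepsilon))^{7/10}$ along a sequence. Examples show that both bounds are best possible. In the lognormal example of Jin, Xu and Zhou, the loss at every non-attainable wealth has exact order $\varepsilon^{1/5}(\log(1/\varepsilon))^{7/10}$. Strictly below the critical wealth, where an optimum exists, the familiar bound $O(\varepsilon^{2/3})$ holds.

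## 1. Introduction

Let $W$ be a Brownian motion on $[0,1]$ with its augmented filtration $(\mathcal F_t)$, and let $\sigma,\theta>0$. Consider a market with zero interest rate, whose stock and pricing kernel are
$$dS_t=\sigma S_t(dW_t+\theta\,dt),\qquad \xi_t=e^{-\theta W_t-\theta^2t/2},\qquad \xi=\xi_1 .$$
Any other finite horizon reduces to this one by rescaling time. Portfolio selection with initial wealth $a>0$ amounts to the problem
$$\text{Maximize } Eu(X)\quad\text{subject to } E[X\xi]=a,\ X\ge0. \tag{1.1}$$
Here $u$ is twice differentiable, strictly increasing and strictly concave, with $u(0)=u(0+)=0$, $u'(0+)=\infty$ and $u'(\infty)=0$. We write $V(a)$ for the supremum and **assume throughout that it is finite**.

Put $I=(u')^{-1}$ and
$$f(\lambda)=E[\xi I(\lambda\xi)],\qquad \lambda_0=\inf\{\lambda>0:f(\lambda)<\infty\},\qquad a_0=f(\lambda_0+).$$
The following is contained in Theorems 1.1 and 3.1, Lemma 2.1 and Proposition 5.1 of Jin, Xu and Zhou (2008).

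**Theorem 1.1.** *We have $\lambda_0<\infty$. If $a<a_0$, then $f(\lambda)=a$ for some $\lambda>\lambda_0$, and $I(\lambda\xi)$ solves (1.1). If $a_0<\infty$, then $\lambda_0>0$ and $f(\lambda_0)=a_0$, and (1.1) has an optimal solution exactly when $a\le a_0$.*

The value beyond $a_0$ is also known. Let $\tilde u(y)=\sup_{x\ge0}(u(x)-xy)$. Theorem 2.0 of Kramkov and Schachermayer (1999) states that $V(a)=\inf_{y>0}\{ya+E\tilde u(y\xi)\}$. By convexity, $E\tilde u(y\xi)$ is infinite for $y<\lambda_0$, and is at least $E\tilde u(\lambda_0\xi)-(y-\lambda_0)a_0$ otherwise. Hence
$$V(a)=\lambda_0a+E\tilde u(\lambda_0\xi),\qquad a\ge a_0. \tag{1.2}$$

Examples 2.3 and 3.1 of Jin, Xu and Zhou (2008) show that $a_0<\infty$ does occur in this market. For that case the authors point to asymptotically optimal solutions. How good a substitute for an optimal solution can these be?

To measure this, we charge a fee of $\varepsilon$ per dollar traded. A strategy is an adapted càdlàg process $H$ of finite variation, the number of shares held, with $H_{0-}=H_1=0$. Its wealth is
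$$X_t=a+\int_0^tH_{-}\,dS-\varepsilon\int_{[0,t]}S\,|dH| .$$
It is *admissible* if $X_t\ge\varepsilon|H_t|S_t$ for all $t$. Let $V_\varepsilon(a)$ be the supremum of $Eu(X_1)$ over admissible strategies, and define the loss
$$\Delta_\varepsilon(a)=V(a)-V_\varepsilon(a)\ge0 .$$

In the literature the loss is typically of order $\varepsilon^{2/3}$. For power utility see Janeček and Shreve (2004) and, on a finite horizon, Bichuch (2012). Soner and Touzi (2013) treat general utilities under regularity assumptions, and Kallsen and Muhle-Karbe (2017) treat them formally. Bouchard and Muhle-Karbe (2018) prove the bound $O(\varepsilon^{2/3})$ under bounded absolute risk aversion and integrability conditions. All these works perturb a frictionless optimal portfolio, so they do not cover $a>a_0$.

Non-attainability requires $u$ to have asymptotic elasticity one (Kramkov and Schachermayer 1999). For such utilities Biagini and Guasoni (2011) recover an optimizer by relaxing the notion of a payoff, and Kreps and Schachermayer (2020) show that the Black–Scholes value can be unstable under time discretization. We know of no earlier rate for $\Delta_\varepsilon(a)$ when $a>a_0$.

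We prove the following as $\varepsilon\to0$.

- *Lower bounds.* For every $a>a_0$,
$$\frac{\Delta_\varepsilon(a)}{\varepsilon^{1/5}}\to\infty,\qquad \limsup\frac{\Delta_\varepsilon(a)}{\varepsilon^{1/5}(\log\log(1/\varepsilon))^{7/10}}>0 .$$
- *Sharpness.* In neither statement can the denominator be multiplied by a function tending to infinity.
- *The example of Jin, Xu and Zhou.* There $\Delta_\varepsilon(a)\asymp\varepsilon^{1/5}(\log(1/\varepsilon))^{7/10}$ for every $a>a_0$.
- *A gap.* For $a<a_0$ the loss is $O(\varepsilon^{2/3})$. So for $a\ne a_0$, no order between $\varepsilon^{2/3}$ and $\varepsilon^{1/5}$ occurs.

The exponent can be guessed by the following heuristic, which the proofs do not use. In Bichuch's expansion, an investor with relative risk aversion $1/n$ loses a fraction of order $\varepsilon^{2/3}n^{7/3}$ of her wealth. (Guasoni and Mayerhofer (2019) study the related limits that fees place on leverage.) To approach $V(a)$, the surplus $a-a_0$ must be invested like this with $n\to\infty$, and stopping at a finite $n$ forfeits about $1/n$. The two losses balance at
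$$L:=\varepsilon^{-1/5}.$$

Section 2 constructs pricing kernels for the market with fees, and Section 3 derives the lower bounds from them. Section 4 builds asymptotically optimal strategies. Section 5 gives the examples and collects the results.

Positive constants $C,c$ may change from line to line. They depend only on $\sigma$ and $\theta$ in Section 2, Lemma 4.1 and Proposition 4.1. Elsewhere they may also depend on $u$ and $a$. The fee $\varepsilon$ is always taken sufficiently small.

## 2. Pricing Kernels within the Spread

A price process that stays between the bid and the ask yields an upper bound on $V_\varepsilon$; see Cvitanić and Karatzas (1996) and, for small fees, Kallsen and Li (2013). We use one that is slightly more volatile than $S$, an idea found in Kusuoka (1995). It is designed so that negative moments of its kernel can be estimated at all orders simultaneously.

Fix a parameter $A\in[1,\log L]$, and set
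$$r=AL^2,\qquad s=\frac{\varepsilon r}{4},\qquad q=\frac{s}{\sigma+s},\qquad k=qr .$$
Then
$$q\asymp A/L^3,\qquad k\asymp A^2/L,\qquad q+1/r\le Ck^2. \tag{2.1}$$
Let $U$ solve
$$dU=r\,dW-r^2\tan U\,dt,\qquad U_0=0 .$$
Its scale function is $\tan$, so it never leaves $(-\pi/2,\pi/2)$. Therefore $\tilde S_t=S_t\exp(\varepsilon U_{t\wedge1/2}/4)$ satisfies $|\tilde S-S|\le\varepsilon S$.

By Itô's formula, the market price of risk of $\tilde S$ is $\vartheta_t=\theta$ for $t>1/2$, while for $t\le1/2$ it is
$$\vartheta_t=\theta_1-k\tan U_t,\qquad \theta_1=\frac{\sigma\theta+\sigma s+s^2/2}{\sigma+s}=\theta+O(q).$$
Define $Z_t=\exp(-\int_0^t\vartheta\,dW-\frac12\int_0^t\vartheta^2dt)$.

**Lemma 2.1.** *Every admissible strategy with initial wealth $a$ satisfies $E[Z_1X_1]\le a$.*

*Proof:* The process $\Pi=X+H(\tilde S-S)$ is nonnegative, and $\Pi_1=X_1$. Integration by parts and $|\tilde S-S|\le\varepsilon S$ give $\Pi\le a+\int H_-\,d\tilde S$. The product of the right side with $Z$ is a nonnegative local martingale, hence a supermartingale. $\Box$

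Write
$$R=\frac{\xi_{1/2}}{Z_{1/2}}=\frac{\xi}{Z_1},\qquad M(n)=E\xi_{1/2}^{-n}=e^{n(n+1)\theta^2/4}.$$

**Lemma 2.2.** *There are $C_1,c_1>0$, depending only on $\sigma,\theta$, such that for all real $n,p\ge0$,*
$$E[Z_{1/2}^{-n}R^p]\le M(n)\exp\Big(C_1\frac{A^4(n+p+1)^2}{L^2}-c_1n^2\min\Big\{\frac{An}{L^3},1\Big\}\Big).$$

*Proof:* Put $\nu=n+p$, and let $\delta\ge0$ solve $\delta^2+\delta=\nu q(1-q)$. Define
$$\alpha=r(\nu q-\delta)=r(\delta^2+\nu q^2)\ge0,\qquad \gamma=\frac{\nu\theta_1(1-q)-p\theta}{1+\delta},\qquad \beta=\gamma-\nu\theta_1+p\theta,$$
and $g(v)=(\beta v-\alpha\log\cos v)/r$. With $x=\tan U_t$,
$$dg(U)=(\alpha x+\beta)\,dW+\big(\tfrac12r\alpha(1-x^2)-r\beta x\big)dt .$$
Let $\Xi_t=Z_t^{-\nu}\xi_t^{\,p}e^{g(U_t)}$. On $[0,1/2]$, twice the drift of $d\Xi/\Xi$ equals
$$(\gamma-r\delta x)^2+\nu(\theta_1-kx)^2-p\theta^2+r\alpha(1-x^2)-2r\beta x .$$
The coefficient of $x^2$ is $r^2\delta^2+\nu k^2-r\alpha=0$. That of $x$ is $-2r(\gamma\delta+\nu\theta_1q+\beta)=0$. So the expression is the constant
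$$\varrho=\gamma^2+\nu\theta_1^2-p\theta^2+r\alpha .$$
Thus $e^{-\varrho t/2}\Xi_t$ is a positive local martingale, and $E\Xi_{1/2}\le e^{\varrho/4}$.

The numerator of $\gamma$ is $n\theta+O(\nu q)$, and $(1+\delta)^2\ge1+nq/2$. Also $\nu\theta_1^2-p\theta^2=n\theta^2+O(\nu q)$. Since $\delta\le\nu q$, we have $r\alpha\le(\nu^2+\nu)k^2$. Using (2.1),
$$\begin{aligned}\varrho&\le\frac{n^2\theta^2}{1+nq/2}+n\theta^2+C(\nu+1)^2k^2\\&\le n(n+1)\theta^2-cn^2\min\{nq,1\}+C(\nu+1)^2k^2 .\end{aligned}$$
Finally, $\alpha\ge0$ and $|\beta|\le C\nu$ give $g\ge-C\nu/r\ge-C\nu k^2$. Hence $E[Z_{1/2}^{-n}R^p]\le\exp(\varrho/4+C\nu k^2)$, and (2.1) completes the proof. $\Box$

## 3. Implication of Non-Attainability

In this section $a>a_0$. Lemma 2.2 concerns powers, whereas $I$ is an essentially arbitrary decreasing function. We left the price unchanged on $[1/2,1]$ so that Gaussian smoothing could connect the two. Define
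$$G(z)=E\big[z\xi_{1/2}\,I(\lambda_0z\xi_{1/2})\big],\qquad z>0 .$$
The ratio $\xi/\xi_{1/2}=Z_1/Z_{1/2}$ is independent of $\mathcal F_{1/2}$ and has the law of $\xi_{1/2}$. In particular $EG(\xi_{1/2})=a_0$.

**Lemma 3.1.** *There is a finite measure $m$ on $[0,\infty)$ such that*
$$G(z)\le\bar G(z):=\int\frac{z^{-n}}{M(n)}\,m(dn),\qquad z>0. \tag{3.1}$$
*For any such $m$, both $G$ and $\bar G$ are finite and continuous.*

*Proof:* Let $v=\theta^2/2$ and $h(x)=e^{-x}I(\lambda_0e^{-x})$. Then $G(z)=\int h\psi_z\,dx$ and $a_0=\int h\psi\,dx$, where
$$\psi_z(x)=\frac{e^{-(x+\log z-v/2)^2/(2v)}}{\sqrt{2\pi v}},\qquad \psi(x)=\frac{e^{-(x-v)^2/(4v)}}{\sqrt{4\pi v}} .$$
Apply the inequality $-t^2/(2v)\le-nt+n^2v/2$ with $n=n(x)=(x-v)/(2v)$. It gives
$$\psi_z(x)\le\sqrt2\,\psi(x)\,z^{-n(x)}/M(n(x)).$$
For $x<v$, the inequality $yI(y)\le u(I(y))$ gives $h(x)\le h_0:=u(I(\lambda_0e^{-v}))/\lambda_0$. So we may take for $m$ the image of $\sqrt2\,h\psi\mathbf 1_{x\ge v}\,dx$ under $n(\cdot)$, plus an atom of mass $h_0$ at $0$.

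The function $z^{-n}/M(n)$ is bounded in $n$, locally uniformly in $z$. Finiteness and continuity follow by dominated convergence, using the monotonicity of $I$ in the case of $G$. $\Box$

**Proposition 3.1.** *There is $C_0>0$, depending only on $\sigma,\theta$, with the following property. Let $m$ be a finite measure satisfying (3.1). Suppose that, along a sequence $\varepsilon\to0$, numbers $A\le\log L$ satisfy $A\to\infty$ and*
$$e^{C_0A^{10}}\,m\big([L/A^8,\,LA^4]\big)\to0. \tag{3.2}$$
*Then, along that sequence,*
$$\liminf\frac{\Delta_\varepsilon(a)}{A^7\varepsilon^{1/5}}\ge\lambda_0(a-a_0).$$

*Proof:* Put $\kappa=A^7/L$, $p=L/A^2$, $y=\lambda_0e^{-\kappa}$ and $Z^*=e^{-\kappa}Z_{1/2}$. Note that $y<\lambda_0$, so this multiplier would give an infinite bound in the frictionless market.

By Lemma 2.1, $V_\varepsilon(a)\le ya+E\tilde u(yZ_1)$. Convexity of $\tilde u$ and the inequality $R-1\le R^p/p$ give
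$$\begin{aligned}\tilde u(yZ_1)&\le\tilde u(\lambda_0\xi)+I(yZ_1)(\lambda_0\xi-yZ_1)\\&\le\tilde u(\lambda_0\xi)+yZ_1I(yZ_1)\big(e^\kappa-1+e^\kappa R^p/p\big).\end{aligned}$$
Conditioning on $\mathcal F_{1/2}$ and using (1.2), we obtain
$$\frac{\Delta_\varepsilon(a)}{\lambda_0}\ge(1-e^{-\kappa})a-(e^\kappa-1)EG(Z^*)-\frac{e^\kappa}{p}E[G(Z^*)R^p].$$
Since $\kappa\to0$ and $1/p=o(\kappa)$, it is enough to prove
$$E[G(Z^*)R^p]=O(1),\qquad \limsup EG(Z^*)\le a_0. \tag{3.3}$$

Define
$$F(n)=\kappa n+2C_1A^4(n+1)^2/L^2-c_1n^2\min\{An/L^3,1\}.$$
Because $A^4p^2/L^2=1$, Lemma 2.2 yields
$$E\bar G(Z^*)\le\int e^F\,dm,\qquad E[\bar G(Z^*)R^p]\le e^{2C_1}\int e^F\,dm .$$
There are three ranges of $n$.

- If $n<L/A^8$, then $F(n)\le o(1)$ uniformly.
- If $n>LA^4$, then $F(n)\le(A^3+8C_1A^4-c_1A^5)n^2/L^2$, which is negative for large $A$.
- Otherwise write $n=tLA^3$. Then $F(n)\le A^{10}(t+8C_1t^2-c_1t^3)\le C_0A^{10}$, where $C_0$ is the maximum of this cubic on $t\ge0$.

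By (3.2), $\limsup\int e^Fdm\le\|m\|$, the total mass of $m$. This proves the first half of (3.3).

Next, Lemma 2.2 with $n=0$ gives $E(R-1)^+\le ER^p/p\to0$. So $(\xi_{1/2}-Z_{1/2})^+=\xi_{1/2}(1-1/R)^+$ tends to $0$ in mean, by dominated convergence. Since $EZ_{1/2}\le1=E\xi_{1/2}$, it follows that $E|Z_{1/2}-\xi_{1/2}|\to0$. Thus $Z^*\to\xi_{1/2}$ in probability, and Fatou's lemma gives
$$\liminf E(\bar G-G)(Z^*)\ge E(\bar G-G)(\xi_{1/2})=\|m\|-a_0 .$$
Together with $\limsup E\bar G(Z^*)\le\|m\|$, this proves the second half of (3.3). $\Box$

**Theorem 3.1.** *If Problem (1.1) with parameter $a$ has no optimal solution, then*
$$\lim_{\varepsilon\to0}\frac{\Delta_\varepsilon(a)}{\varepsilon^{1/5}}=\infty,\qquad \limsup_{\varepsilon\to0}\frac{\Delta_\varepsilon(a)}{\varepsilon^{1/5}(\log\log(1/\varepsilon))^{7/10}}>0 .$$

*Proof:* Take $m$ from Lemma 3.1. Since $m([\sqrt L,\infty))\to0$, condition (3.2) holds as $\varepsilon\to0$ if $A\to\infty$ slowly enough. This gives the first claim.

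For the second, take $L_j=e^{j^2}$ and $A_j^{10}=(\log j)/C_0$. The intervals in (3.2) are disjoint for large $j$, so their masses $m_j$ are summable. Hence $jm_j\to0$ along a subsequence, which is (3.2). It remains to note that $A_j^{10}\asymp\log\log L_j$. $\Box$

## 4. Asymptotically Optimal Solutions

To show that Theorem 3.1 is sharp, we need strategies whose loss is controlled uniformly up to very high leverage. We cut a payoff into digital options and treat each separately.

Let $dQ=\xi\,dP$ and $B=W_1+\theta$, so that $B$ is standard normal under $Q$. Write $K(b)=e^{-\theta b+\theta^2/2}$, so that $\xi=K(B)$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use the standard bound
$$\varphi(b)\le C(1+b^+)\Phi(-b). \tag{4.1}$$

The digital option $\mathbf 1_{B>b}$ has price $\Phi(-b)$ and pays with probability $\Phi(\theta-b)$. Its replicating portfolio is the goal-reaching rule of Kulldorff (1993) and Browne (1999). We follow that rule at a finite trading speed.

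**Lemma 4.1.** *For every $b\le\varepsilon^{-1/4}$ there is an admissible strategy with initial wealth $(1+\varepsilon^{2/3})\Phi(-b)$ such that*
$$K(b)\big(\Phi(\theta-b)-E[X_1\wedge1]\big)\le C\varepsilon^{2/3}(1+b^+)^{7/3}\Phi(-b).$$

*Proof:* If $b<-\varepsilon^{-1/4}$, hold cash. The left side is then at most $\theta K(b)\varphi(b)\le C\varepsilon$, while $\Phi(-b)\ge1/2$. So assume $|b|\le\varepsilon^{-1/4}$, and put
$$\ell=\log(1/\varepsilon),\quad\tau=1-t,\quad t_*=1-\varepsilon^{2/3},\quad\Lambda_t=1+|b|+\tau^{-1/2},\quad\eta_t=(\varepsilon\Lambda_t^2)^{1/3}.$$
Both $\Lambda$ and $\eta$ are increasing. On $[0,t_*]$ we have $\Lambda\le3\varepsilon^{-1/3}$ and $\eta\le3\varepsilon^{1/9}$.

*Step 1: the strategy.* While $0<X<1$ and $H>0$, define
$$z=\Phi^{-1}(X),\qquad h=\varphi(z)/\sqrt\tau,\qquad D=\log(\sigma HS/h).$$
The frictionless rule is $D\equiv0$. We start from $X_0=\Phi(-b)$ and $D_0=0$. By (4.1), the initial fee $\varepsilon\varphi(b)/\sigma$ is at most $\varepsilon^{2/3}\Phi(-b)$; any remaining cash is ignored. We then trade according to $dH=-(\eta/\varepsilon)DH\,dt$, so that
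$$dX=he^D\big(dW+\theta\,dt-\eta|D|\,dt/\sigma\big).$$
This system for $(X,H)$ has locally Lipschitz coefficients.

Set
$$\zeta=z+\theta\sqrt\tau,\quad\Gamma=\frac{\zeta}{\sqrt\tau},\quad Y=\frac{\varphi(\zeta)}{\sqrt\tau},\quad\chi=\frac\theta2(e^D-1)^2+\frac{\eta|D|e^D}{\sigma},$$
and $d\hat W=dW+\Gamma e^Ddt$. Itô's formula gives
$$d\zeta=\tau^{-1/2}(e^DdW-\chi\,dt)+\frac{\zeta e^{2D}}{2\tau}\,dt,$$
and consequently
$$d\Phi(\zeta)=Y(e^DdW-\chi\,dt), \tag{4.2}$$
$$dY/Y=-\Gamma e^DdW+\Big(\Gamma\chi+\frac{1-e^{2D}}{2\tau}\Big)dt, \tag{4.3}$$
$$\tau\,d\Gamma=e^Dd\hat W+\big(\tfrac12\Gamma(1-e^{2D})-\chi\big)dt. \tag{4.4}$$
Since $h=Ye^{\theta\tau\Gamma-\theta^2\tau/2}$, we also get
$$dD=-(\eta/\varepsilon)D\,dt+v\,d\hat W+\mu\,dt, \tag{4.5}$$
where $v=\sigma+(\Gamma-\theta)e^D$, and $|\mu|\le C(\Gamma^2+1/\tau)$ as long as $|D|\le1$.

Let $\mathcal M_t=\int_0^t\tau^{-1}e^Dd\hat W$. Let $\rho$ be the first time at which one of the following holds:
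$$t=t_*,\qquad|\mathcal M|=\ell/\sqrt\tau,\qquad|D|=\ell^2\eta,\qquad|\Gamma|=2\ell\Lambda .$$
At time $\rho$ we sell all the stock.

Up to $\rho$, both $\Gamma$ and $D$ are bounded. So $X$ stays in a compact subset of $(0,1)$, $HS$ stays in a compact subset of $(0,\infty)$, and the solution exists on $[0,\rho]$. By (4.1),
$$\varepsilon HS/X\le C\varepsilon(1+|z|)/\sqrt\tau\le C\varepsilon\ell\Lambda<1 .$$
Hence the strategy is admissible, and $X_1=X_\rho-\varepsilon H_\rho S_\rho\in[0,1]$, where values at $\rho$ are taken before the sale.

*Step 2: pathwise bounds.* On $[0,\rho]$ we have $|D|\le\ell^2\eta\le1$ and $0\le\chi\le C(D^2+\eta^2)$. By (4.4),
$$|\Gamma_t-(\theta-b)-\mathcal M_t|\le C\ell^4\varepsilon^{1/9}\Lambda_t\le\Lambda_t/2. \tag{4.6}$$
Thus the barrier $|\Gamma|=2\ell\Lambda$ is never reached. Moreover,
$$\tau\Gamma^+\le C+2b^-+\ell\sqrt\tau. \tag{4.7}$$
The integral over $[0,\rho]$ of the absolute value of the drift in (4.3) is at most
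$$C\ell^5\varepsilon^{2/3}\int_0^{t_*}\Lambda^{7/3}dt+C\ell^3\varepsilon^{1/9}\le C\ell^5\varepsilon^{1/12}.$$
Therefore
$$Y_t\le2Y_0\mathcal E_t,\qquad t\le\rho, \tag{4.8}$$
where $\mathcal E$ is the stochastic exponential of $-\int_0^{\cdot\wedge\rho}\Gamma e^DdW$. The integrand is bounded, so $d\hat P=\mathcal E_1dP$ defines a probability. Under it, $\hat W$ is a Brownian motion up to $\rho$.

*Step 3: the tracking error.* Let $\Theta_t=\int_0^t(\eta/\varepsilon)\,ds$. Since $\Lambda^2=\eta^2\Theta'$,
$$\int_0^te^{-(\Theta_t-\Theta_s)}\Lambda_s^2\,ds\le\eta_t^2. \tag{4.9}$$
Put $\mathcal N_t=\int_0^{t\wedge\rho}e^\Theta v\,d\hat W$. Solving (4.5), and using (4.9) with $|\mu|\le C\ell^2\Lambda^2$, we find
$$|D_t-e^{-\Theta_t}\mathcal N_t|\le C\ell^2\eta_t^2\le\eta_t,\qquad t\le\rho .$$
We have $\langle\mathcal M\rangle_{t\wedge\rho}\le C/\tau$, so (4.6) gives $\hat E[v_t^2;\,t<\rho]\le C\Lambda_t^2$. The Itô isometry and (4.9) now yield
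$$\hat E[D_t^2;\,t<\rho]\le C\eta_t^2. \tag{4.10}$$

If $\rho<t_*$, then at time $\rho$ either $|\mathcal M|=\ell/\sqrt\tau$ or $|\mathcal N|\ge(\ell^2-1)\eta e^\Theta$. By (4.9), $\langle\mathcal N\rangle_t\le C\ell^2\eta_t^2e^{2\Theta_t}$. Split $[0,t_*]$ into at most $C/\varepsilon$ intervals on each of which $\tau^{-1/2}$, $\eta$ and $e^\Theta$ at most double. The exponential martingale inequality, applied for each interval, gives
$$\hat P(\rho<t_*)\le C\varepsilon^{-1}e^{-c\ell^2}. \tag{4.11}$$

*Step 4: the loss.* By (4.2),
$$\Phi(\theta-b)-EX_1=E\int_0^\rho Y\chi\,dt+E\big[\Phi(\zeta_\rho)-X_\rho+\varepsilon H_\rho S_\rho\big].$$
By (4.8) and (4.10), the first term is at most
$$CY_0\int_0^1\eta_t^2\,dt\le CY_0\,\varepsilon^{2/3}(1+|b|)^{4/3}.$$
For the second, note that $\varphi(\zeta-x)\le\varphi(\zeta)e^{\theta\tau\Gamma^+}$ when $0\le x\le\theta\sqrt\tau$. Hence
$$\Phi(\zeta)-X+\varepsilon HS\le C(\tau+\varepsilon)Ye^{\theta\tau\Gamma^+}.$$
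By (4.7), (4.8) and (4.11), the second term is therefore at most
$$CY_0e^{2\theta b^-}\big(\varepsilon^{2/3}+e^{\theta\ell}\hat P(\rho<t_*)\big)\le CY_0e^{2\theta b^-}\varepsilon^{2/3}.$$
Finally, $K(b)Y_0=\varphi(b)$. For $b\ge0$ the lemma follows from (4.1). For $b<0$ it follows because $(1+|b|)^{4/3}e^{2\theta|b|}\varphi(b)$ is bounded. $\Box$

We now add up the digital options. For $y>0$ and $N\ge1$, define the capped payoff and its cap by
$$X^{y,N}=I\big(yK(B\wedge N)\big),\qquad\bar x=I(yK(N)).$$
Define the increasing function $b_y$ by $yK(b_y(x))=u'(x)$. Then $b_y(\bar x)=N$, and $\{X^{y,N}>x\}=\{B>b_y(x)\}$ for $x<\bar x$. Hence
$$E_QX^{y,N}=\int_0^{\bar x}\Phi(-b_y(x))\,dx,\qquad Eu(X^{y,N})=\int_0^{\bar x}u'(x)\Phi(\theta-b_y(x))\,dx. \tag{4.12}$$

**Proposition 4.1.** *Let $1\le N\le\varepsilon^{-1/4}$, and suppose $X=X^{y,N}$ satisfies $E_QX\le a$. Then*
$$\Delta_\varepsilon(a)\le V(a)-Eu(X)+\varepsilon^{2/3}\Big(V(a)+Cy\,E_Q\big[X(1+B^+\wedge N)^{7/3}\big]\Big).$$

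*Proof:* Let $\delta=\bar x/J$ and $b_j=b_y(j\delta)$ for $1\le j\le J$. Add the strategies of Lemma 4.1 for $b_1,\dots,b_J$, each scaled by $\delta$. Netting trades only reduces fees, so the sum is admissible. By (4.12), it needs initial wealth at most $(1+\varepsilon^{2/3})a$.

For any $x_j\in[0,1]$ we have $u(\delta\sum x_j)\ge\delta\sum u'(j\delta)x_j$, as one sees by adding the terms one at a time. Therefore
$$V_\varepsilon\big((1+\varepsilon^{2/3})a\big)\ge\delta\sum_j\Big[u'(j\delta)\Phi(\theta-b_j)-Cy\varepsilon^{2/3}(1+b_j^+)^{7/3}\Phi(-b_j)\Big].$$
By scaling and concavity, the left side is at most $(1+\varepsilon^{2/3})V_\varepsilon(a)\le V_\varepsilon(a)+\varepsilon^{2/3}V(a)$.

Let $J\to\infty$. The first Riemann sum has a monotone integrable integrand and tends to $Eu(X)$. The second has a bounded continuous integrand. Since $x<X$ implies $b_y(x)<B\wedge N$,
$$\int_0^{\bar x}(1+b_y(x)^+)^{7/3}Q(X>x)\,dx\le E_Q\big[X(1+B^+\wedge N)^{7/3}\big].$$
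This proves the claim. $\Box$

Two further facts describe the effect of the cap. First, (4.12) and the definition of $\tilde u$ give
$$\begin{aligned}Eu(X^{y,N})-yE_QX^{y,N}&=\int_0^{\bar x}E(u'(x)-y\xi)^+dx,\\ E\tilde u(y\xi)&=\int_0^\infty E(u'(x)-y\xi)^+dx.\end{aligned} \tag{4.13}$$

Second, under $Q$ and given $B>b>0$, the overshoot $B-b$ is stochastically smaller than an exponential variable of rate $b$. So if $b=b_\lambda(x)\ge2\theta$, then
$$E(u'(x)-\lambda\xi)^+=\lambda E_Q(e^{\theta(B-b)}-1)^+\le2\theta\lambda\,\Phi(-b)/b .$$
Consequently, whenever $b_\lambda(\bar x)\ge N\ge2\theta$,
$$\int_{\bar x}^\infty E(u'(x)-\lambda\xi)^+dx\le\frac{2\theta\lambda}{N}E_Q[I(\lambda\xi);\,B>N]. \tag{4.14}$$

Below the critical wealth, these estimates recover the usual order.

**Corollary 4.1.** *If $a<a_0$, then $\Delta_\varepsilon(a)=O(\varepsilon^{2/3})$.*

*Proof:* Let $X^*=I(\lambda\xi)$ be optimal, with $\lambda>\lambda_0$. For small $\gamma>0$, shifting $B$ by $\gamma$ gives
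$$E_Q[X^*e^{\gamma B-\gamma^2/2}]=f(\lambda e^{-\theta\gamma})<\infty .$$
In particular $E_Q[X^*(1+B^+)^{7/3}]<\infty$. Take $N=\varepsilon^{-1/4}$ and $X=X^{\lambda,N}\le X^*$. By (4.13) and (4.14),
$$V(a)-Eu(X)\le CE_Q[X^*;\,B>N]\le Ce^{-\gamma N}.$$
Now apply Proposition 4.1. $\Box$

Above the critical wealth, the bound depends on how much the payoff $I(\lambda_0\xi)$ spends far in the tail. Define
$$\Psi(N)=E_Q[I(\lambda_0\xi);\,N/2\le B\le N].$$

**Theorem 4.1.** *If $a>a_0$ and $\max\{1,2\theta\}\le N\le\varepsilon^{-1/4}$, then*
$$\Delta_\varepsilon(a)\le C\Big(\frac1N\log\frac{2a}{\Psi(N)}+\varepsilon^{2/3}N^{7/3}\Big).$$

*Proof:* Let $\gamma_N=(2/N)\log(2a/\Psi(N))$, and note that $\gamma_N\ge1/N$. We may assume $\gamma_N\le1$, because $\Delta_\varepsilon(a)\le V(a)$.

For $0\le\gamma\le\gamma_N$, put $y=\lambda_0e^{-\theta\gamma}$ and $X=X^{y,N}$. Shifting $B$ gives
$$E_QX\ge E_Q\big[I(\lambda_0\xi)e^{\gamma B-\gamma^2/2};\,B\le N+\gamma\big]\ge e^{(\gamma N-1)/2}\Psi(N).$$
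Thus $E_QX>a$ at $\gamma=\gamma_N$, while $E_QX\le a_0<a$ at $\gamma=0$. By continuity we can choose $\gamma$ with $E_QX=a$.

We have $y\le\lambda_0$ and $b_{\lambda_0}(\bar x)=N+\gamma$. So (1.2), (4.13) and (4.14) give
$$V(a)-Eu(X)\le(\lambda_0-y)a+2\theta\lambda_0a_0/N\le C\gamma_N .$$
Proposition 4.1 completes the proof. $\Box$

## 5. Exact Order of the Loss

We use the power series construction of Jin, Xu and Zhou (2008, Example 2.3), with general weights. Let $w_n\ge0$, $n\ge2$, be summable with $\limsup w_n^{1/n}=1$. Define
$$I(y)=\sum_{n\ge2}\frac{w_n\,y^{-n}}{E\xi^{1-n}},\qquad u(x)=\int_0^xI^{-1}(t)\,dt .$$
The series converges for every $y>0$ and is $O(y^{-2})$ at infinity, so $u$ has all the required properties.

Here $f(\lambda)=\sum w_n\lambda^{-n}$, so $\lambda_0=1$ and $a_0=\sum w_n$. The problem is well-posed because $E\tilde u(\xi)=\sum w_n/(n-1)<\infty$.

Since $E\xi^{1-n}=M(n-1)^2$, the bound (3.1) holds with equality for the measure $m$ that has mass $w_n$ at $n-1$. Moreover, for $N\ge10$,
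$$\Psi(N)=\sum_nw_nP(N/2\le W_1+n\theta\le N)\ge\frac12\sum_{0.6N\le n\theta\le0.9N}w_n. \tag{5.1}$$
In the next three examples, $a>a_0$ is arbitrary.

**Example 5.1.** Take $w_n=n^{-2}$. This is the utility of Jin, Xu and Zhou (2008, Examples 2.3 and 3.1), with $a_0=\pi^2/6-1$.

The mass in (3.2) is at most $CA^8/L$, so Proposition 3.1 applies with $A^{10}=(\log L)/(2C_0)$. By (5.1), $\Psi(N)\ge c/N$, and we apply Theorem 4.1 with $N=L(\log L)^{3/10}$. The two bounds match:
$$\Delta_\varepsilon(a)\asymp\varepsilon^{1/5}\big(\log(1/\varepsilon)\big)^{7/10}.$$

**Example 5.2.** Take $w_n=1/(n\log^2n)$. The mass in (3.2) is at most $C/\log L$, so Proposition 3.1 applies with $A^{10}=(\log\log L)/(2C_0)$. By (5.1), $\Psi(N)\ge c/\log^2N$, and we apply Theorem 4.1 with $N=L(\log\log L)^{3/10}$. Hence
$$\Delta_\varepsilon(a)\asymp\varepsilon^{1/5}\big(\log\log(1/\varepsilon)\big)^{7/10}.$$

**Example 5.3.** Let $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$, however slowly. Choose increasing integers $n_j>j^2$ such that $\omega(\varepsilon_j)\ge j^2$, where $N_j=4\theta n_j/3$ and $\varepsilon_j=N_j^{-5}$. Put $w_{n_j}=2^{-j}$, and $w_n=0$ for all other $n$.

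By (5.1), $\Psi(N_j)\ge2^{-j-1}$ for large $j$. Theorem 4.1 then gives $\Delta_{\varepsilon_j}(a)\le Cj\varepsilon_j^{1/5}$. Therefore
$$\liminf_{\varepsilon\to0}\frac{\Delta_\varepsilon(a)}{\omega(\varepsilon)\,\varepsilon^{1/5}}=0 .$$

We can now state the results together.

**Theorem 5.1.** *In the market of Section 1, let Problem (1.1) be well-posed.*

*(i) For every $a\ne a_0$, the following are equivalent as $\varepsilon\to0$:*

- *(ia) Problem (1.1) with parameter $a$ has an optimal solution.*
- *(ib) $\Delta_\varepsilon(a)=O(\varepsilon^{2/3})$.*
- *(ic) $\liminf\varepsilon^{-1/5}\Delta_\varepsilon(a)<\infty$.*
- *(id) $\Delta_\varepsilon(a)=o\big(\varepsilon^{1/5}(\log\log(1/\varepsilon))^{7/10}\big)$.*

*(ii) For every $\sigma,\theta>0$, the equivalence fails for some $u$ if $\varepsilon^{1/5}$ in (ic) is replaced by $\omega(\varepsilon)\varepsilon^{1/5}$ with any given $\omega\to\infty$. It also fails for some $u$ if $o$ in (id) is replaced by $O$.*

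*(iii) For the utility of Example 5.1 and every $a>\pi^2/6-1$, the loss has exact order $\varepsilon^{1/5}(\log(1/\varepsilon))^{7/10}$.*

*Proof:* (i) If (ia) holds, then $a<a_0$ by Theorem 1.1, and Corollary 4.1 gives (ib). Clearly (ib) implies (ic) and (id). By Theorem 3.1, each of these implies (ia).

Part (ii) follows from Examples 5.3 and 5.2, and part (iii) is Example 5.1. $\Box$

**Remark 5.1.** The exponent in (ib) cannot be raised. For $u(x)=x^\alpha$ with $0<\alpha<1$ and Merton proportion different from one, the loss has exact order $\varepsilon^{2/3}$ (Bichuch 2012, Theorem 4.1).

## 6. Concluding Remarks

Without fees, an investor whose problem is not attainable can come as close to the supremum as she likes. Non-attainability might therefore seem a technical matter. The results above show that it has a measurable cost. Below the critical wealth, she can come within $\delta$ of $V(a)$ while paying fees at a rate of order $\delta^{3/2}$. Above it, no strategy achieves this unless the rate is $o(\delta^5)$.

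We make no claim about the order of the loss at the single wealth $a=a_0$. The proofs also rely on constant coefficients and a single stock, and it remains open whether $1/5$ is the right exponent in other markets.
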